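\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kmix}{k\textnormal{-mix}}

\title{A Short Proof that Mixtures of Axis-Aligned Gaussians\\ are Privately Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

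\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Aden-Ali, Ashtiani, and Liaw that a mixture of $k$ unbounded axis-aligned Gaussians in $\bR^d$ can be learned to total variation distance $\alpha$, with $(\eps,\delta)$-differential privacy, from $\widetilde{O}(k^2d\log^{3/2}(1/\delta)/\alpha^2\eps)$ samples. We give a short, self-contained proof, which yields the stronger bound $\widetilde{O}(kd/\alpha^2+kd\log(1/\delta)/\alpha\eps)$.

The proof rests on one statistic. The \emph{balance} of a dyadic interval is the number of data points in its emptier half. A Gaussian gives large balance to the interval that matches its mean and standard deviation. On the other hand, a doubling argument shows that one data point affects only logarithmically many large balances. A single round of noisy thresholding therefore locates all the components privately.
\end{abstract}

\section{Introduction}

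In \emph{distribution learning} we see independent samples from an unknown distribution and must return a distribution close to it. When the samples describe individuals, we may also ask for differential privacy~\cite{DMNS06}, meaning that the law of the output hardly depends on any one sample.

For Gaussian mixtures with bounded parameters, one can meet both demands by discretizing the parameters and privately selecting one of finitely many candidates~\cite{BKSW19}. Without such bounds, the learner first has to discover where the components lie and how wide they are, among infinitely many possibilities. Aden-Ali, Ashtiani, and Liaw~\cite{AAL21} were the first to accomplish this, for axis-aligned components, using a sequence of private list-decoding algorithms. Our purpose is to show that one counting argument is enough.

\subsection{Main Results}

\begin{theorem}[Informal]\label{thm:informal}
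For all $\alpha,\beta,\eps,\delta\in(0,1)$, an $(\eps,\delta)$-differentially private algorithm learns any mixture of $k$ axis-aligned Gaussians in $\bR^d$ to total variation distance $\alpha$, with probability at least $1-\beta$, from
\[
\widetilde{O}\left(\frac{kd+\log(1/\beta)}{\alpha^2}+\frac{kd\log(1/\beta\delta)}{\alpha\eps}\right)
\]
samples.
\end{theorem}

Theorem~\ref{thm:main} gives the bound with all logarithms displayed. It implies the main theorem of~\cite[Theorems~1.1 and~5.1]{AAL21}, whose bound is $\widetilde{O}(k^2d\log^{3/2}(1/\beta\delta)/\alpha^2\eps)$, and it matches their bound for identity covariances~\cite[Theorem~1.2]{AAL21}. Beyond elementary properties of the definitions, the only results we use without proof are the Chernoff and Hoeffding bounds.

\paragraph{Comparison with earlier proofs.}
The proof in~\cite{AAL21} pairs up the samples and runs a private histogram on their differences to list candidate variances. It then runs a further histogram for each candidate variance to list candidate means, combines these runs by advanced composition, and composes again over the coordinates. We replace all of this by the two-line Algorithm~\ref{alg:slabs}. We need no pairing, no separate treatment of means and variances, no corruption model, and no composition theorem. We keep their last step, which is to form a grid of mixtures and select one privately, and we prove it in full.

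The closest later work is by Ashtiani, Majid, and Narayanan~\cite{AMN24}, who obtained the linear dependence on $k$ for $d=1$. They sort the sample and run a private histogram on the gaps between consecutive points. We expect that their method, applied to each coordinate, also gives a bound like ours, so we regard the proof rather than the rate as our contribution. Consecutive points may come from different components, and their analysis finds each scale up to a factor polynomial in the sample size, through a pigeonhole argument over scales. Here the interval that reveals a component is fixed before the sample is drawn, and we only have to check that two binomial counts are large.

\subsection{Techniques}

To locate $\cN(\mu,\sigma^2)$, it suffices to find the dyadic interval of length about $\sigma$ that contains $\mu$. One might try to release all dyadic intervals holding many points. This fails because every ancestor of such an interval also holds many points: the list is infinite, and each point affects infinitely many counts.

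Instead we ask that \emph{both halves} of the interval hold many points. The interval we want passes this test, since the Gaussian density is roughly flat on it. Moreover, deleting a point now matters only if that point lies in the emptier half. As we move outward through the intervals containing the point, the number of enclosed points at least doubles each time this happens. Hence it happens only logarithmically often. This one fact gives both the privacy of the list and a bound on its length.

Section~\ref{sec:reduction} shows that such a list suffices for learning, Section~\ref{sec:slabs} computes the list, and Section~\ref{sec:main} combines the two.

\subsection{Open Problems}

For $d=1$, the dependence on $k,\alpha,\eps,\delta$ in Theorem~\ref{thm:informal} is optimal up to logarithmic factors when $\alpha,\eps,\delta$ are sufficiently small~\cite{AMN24}. For larger $d$, can an equally short argument replace $d\log(1/\delta)$ by $d+\log(1/\delta)$? It would also be interesting to find an analogue of balance for arbitrary covariance matrices, which are not determined by the coordinate marginals.

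\subsection{Additional Related Work}

Mixtures of general Gaussians are privately learnable~\cite{AAL24,AAL25,AMN24}, but those bounds are at least quadratic in $d$. Afzali et al.~\cite{AAB26} recently used correlated sampling to show that every learnable class is privately learnable. Applied with the non-private sample complexity $\widetilde{\Theta}(kd/\alpha^2)$~\cite{ABH20}, their reductions give bounds that grow at least like $k^2d^2/\alpha^4$. Thus none of these results implies the theorem of~\cite{AAL21}.

Several of our ingredients are borrowed. Locating a Gaussian by dyadic scales and bins of matching width goes back to Karwa and Vadhan~\cite{KV18}. Thresholding noisy counts over an infinite domain is the idea behind stability-based histograms~\cite{KKMN09,BNS16}, and truncated geometric noise is used for this purpose in~\cite{DVGM22}. The doubling argument is the light-edge bound of Sleator and Tarjan~\cite{ST83}, which has been applied to private counting on trees~\cite{BBGS25}. Subtree counts in a binary tree also drive the private interior point algorithms of~\cite{KLMNS20,CLNSS23}, the second of which uses the count of the lighter child of a node.

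\section{Preliminaries}

For a dataset $D$ of points in $\bR^d$ and a set $A$, let $D(A)$ be the number of points of $D$ in $A$, counted with multiplicity. Let $\cG^d$ be the class of axis-aligned Gaussians $\prod_{j=1}^d\cN(\mu_j,\sigma_j^2)$ with $\mu_j\in\bR$ and $\sigma_j>0$. For a class $\cF$, let $\kmix(\cF)$ be the class of mixtures $\sum_{i=1}^k w_if_i$ with $f_i\in\cF$, where zero weights are allowed.

A \emph{dyadic interval} has the form $I=[a2^b,(a+1)2^b)$ with $a,b\in\bZ$, and $|I|$ denotes its length. If two distinct dyadic intervals meet, then one lies inside a half of the other.

\begin{definition}[Slabs]
A \emph{slab} in direction $j$ is a set $\{x\in\bR^d:x_j\in I\}$, where $I$ is a dyadic interval. Its \emph{halves} are the two slabs given by the halves of $I$. The Gaussian $\prod_j\cN(\mu_j,\sigma_j^2)$ has one \emph{central slab} in each direction $j$, given by the unique dyadic interval $I_j$ with
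\[
\mu_j\in I_j\qquad\text{and}\qquad |I_j|\le\sigma_j<2|I_j|.
\]
\end{definition}

Throughout we fix integers $k,d\ge1$ and $\alpha,\beta,\eps,\delta\in(0,1)$, and we put $r=\lceil 12k/\alpha\rceil$. A component of a mixture is \emph{significant} if its weight is at least $1/r$.

\subsection{Distribution Learning}

We use the same letter for a distribution and its density. The total variation distance is $\TV(f,g)=\sup_A|f(A)-g(A)|=\frac12\|f-g\|_1$, and the supremum is attained at $A=\{x:f(x)>g(x)\}$. For a finite class $\cK$ we write $\TV(g,\cK)=\min_{h\in\cK}\TV(g,h)$. A \emph{PAC learner} for a class takes i.i.d.\ samples from any member $g$ and, with probability at least $1-\beta$, returns $\widehat g$ with $\TV(g,\widehat g)\le\alpha$.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
Two datasets are \emph{neighbours} if one arises from the other by replacing one point. An algorithm $T$ is $(\eps,\delta)$-DP if $\Prob[T(D)\in E]\le e^\eps\,\Prob[T(D')\in E]+\delta$ for all neighbours $D,D'$ and all events $E$.
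\end{definition}

This inequality is preserved by \emph{post-processing}, that is, by applying the same randomized map to $T(D)$ and $T(D')$.

\section{Lists of Slabs and Learning Mixtures}\label{sec:reduction}

In this section we reduce learning to finding a short list of slabs that includes the central slabs of all significant components. The plan is that of~\cite[Section~3]{AAL21}. We start with private hypothesis selection~\cite{BKSW19}. The proof, which follows~\cite{AAK21}, runs the exponential mechanism~\cite{MT07} on the minimum distance criterion of Yatracos~\cite{Yat85}.

\begin{lemma}\label{lem:select}
For every nonempty set $\cK$ of at most $M$ densities, there is an $(\eps,0)$-DP algorithm with the following property. Given
\[
m\ge 18\left(\frac1{\alpha^2}+\frac1{\alpha\eps}\right)\ln\frac{8M^2}{\beta}
\]
i.i.d.\ samples from any $g$ with $\TV(g,\cK)\le\alpha/6$, it returns $\widehat g\in\cK$ with $\TV(g,\widehat g)\le\alpha$ with probability at least $1-\beta/2$.
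\end{lemma}

\begin{proof}
Let $p$ be the empirical distribution of the data. For a signed measure $\nu$, let $\|\nu\|$ be the maximum of $|\nu(A)|$ over the at most $M^2$ sets $A=\{x:h(x)>h'(x)\}$ with $h,h'\in\cK$. Return $h\in\cK$ with probability proportional to $\exp(-\eps m\|h-p\|/2)$.

\paragraph{Privacy.}
Replacing a point changes $\|h-p\|$ by at most $1/m$. So each weight, and also the sum of the weights, changes by a factor of at most $e^{\eps/2}$.

\paragraph{Accuracy.}
Let $\eta=\alpha/6$ and choose $h^*\in\cK$ with $\TV(g,h^*)\le\eta$. By Hoeffding's bound (Proposition~\ref{prop:tails}), $\|g-p\|\le\eta$ except with probability $2M^2e^{-2m\eta^2}\le\beta/4$. When this holds, $\|h^*-p\|\le2\eta$, and comparing weights shows that $\|\widehat g-p\|\le3\eta$ except with probability $Me^{-\eps m\eta/2}\le\beta/4$. Then $\TV(\widehat g,h^*)=\|\widehat g-h^*\|\le5\eta$, so $\TV(\widehat g,g)\le\alpha$.
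\end{proof}

The candidates come from rounding parameters.

\begin{lemma}\label{lem:grid}
Let $L\ge1$. Every set $\cS$ of at most $L$ slabs determines a nonempty set $\cK(\cS)\subseteq\kmix(\cG^d)$ with $\log|\cK(\cS)|=O(kd\log(2Lkd/\alpha))$ and the following property. If $\cS$ contains the central slabs of all significant components of $g\in\kmix(\cG^d)$, then $\TV(g,\cK(\cS))\le\alpha/6$.
\end{lemma}

\begin{proof}
Let $q=\lceil24d/\alpha\rceil$. To \emph{round} a Gaussian in $\cG^d$, round each $\mu_j$ and $\sigma_j$ down to a multiple of $|I_j|/q$. The standard deviation stays at least $|I_j|$, so rounding moves the Gaussian by at most $2d/q\le\alpha/12$ in total variation (Proposition~\ref{prop:tv}). Given $I_j$, the rounded pair has $q^2$ possible values. Hence the Gaussians whose central slabs all lie in $\cS$ round to a set $\widehat\cF$ of size at most $(Lq^2)^d$.

Let $\cK(\cS)$ consist of the mixtures in $\kmix(\widehat\cF)$ whose weights are multiples of $1/r$, together with the standard Gaussian to keep it nonempty. It has at most $1+(r+1)^k(Lq^2)^{kd}$ members.

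Given $g$, round its weights down to multiples of $1/r$, and give the removed mass to a component of largest weight, which is significant. This moves $g$ by at most $k/r\le\alpha/12$ and leaves only significant components. Rounding these costs at most a further $\alpha/12$ and produces a member of $\cK(\cS)$.
\end{proof}

\section{Finding the Central Slabs}\label{sec:slabs}

In this section we compute the list privately. The \emph{balance} of a slab $S$ with halves $S^-$ and $S^+$ is
\[
b_D(S)=\min\{D(S^-),\,D(S^+)\}.
\]
Algorithm~\ref{alg:slabs} compares every balance with a random threshold. Its parameters are
\[
R=120r,\qquad s=d\log_2R,\qquad t=\left\lceil\frac{2s}{\eps}\ln\frac{4ks}{\beta\delta}\right\rceil.
\]

\begin{algorithm}[ht]
\caption{\texttt{Balanced-Slabs}$(D)$.}\label{alg:slabs}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A dataset $D$ of $Rt$ points in $\bR^d$.}
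\Output{A set $\cS$ of slabs.}
For each slab $S$, independently draw $Z_S\in\{t,t+1,\dots,3t\}$ with $\Prob[Z_S=z]\propto\exp\left(-\frac{\eps}{2s}|z-2t|\right)$.\;
\textbf{Return} $\cS=\{S:b_D(S)\ge Z_S\}$.\;
\end{algorithm}

Only slabs of balance at least $t$ can be returned, so only their thresholds need to be drawn. We will see that there are at most $Rs$ such slabs.

\begin{lemma}\label{lem:slabs}
Algorithm~\ref{alg:slabs} is $(\eps,\delta)$-DP and always returns at most $Rs$ slabs. If $D$ is drawn i.i.d.\ from $g\in\kmix(\cG^d)$, then with probability at least $1-\beta/2$ the output contains the central slabs of all significant components of $g$.
\end{lemma}

We first record the doubling argument. Say that a point $x$ \emph{supports} a slab $S$ in $D$ if $x$ lies in a half $H$ of $S$ with $D(H)=b_D(S)\ge t$.

\begin{claim}\label{claim:doubling}
In any dataset $D$ of $Rt$ points, each point supports at most $s$ slabs.
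\end{claim}

\begin{proof}
Suppose $x$ supports $u\ge1$ slabs in one direction. They all contain $x$, so they are nested, say $S_1\subsetneq\dots\subsetneq S_u$. The slab $S_i$ lies in the half of $S_{i+1}$ containing $x$, and the other half holds at least as many points. Thus $D(S_{i+1})\ge2D(S_i)$. Since $D(S_1)\ge2t$, we get $2^ut\le D(S_u)\le Rt$, so $u\le\log_2R$. Now sum over the $d$ directions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slabs}]
The first two assertions follow from the claim and hold for arbitrary data.

\paragraph{Privacy.}
Let $D'$ arise from $D$ by replacing $x$ with $x'$. Every balance changes by at most $1$. Let $U$ be the set of slabs whose balance changes and is at least $t$ in at least one of the two datasets. Suppose $S\in U$ and $b_{D'}(S)<b_D(S)$. A half $H$ of $S$ with $D'(H)=b_{D'}(S)$ satisfies
\[
D'(H)<b_D(S)\le D(H)\le D'(H)+1.
\]
Hence $x\in H$ and $D(H)=b_D(S)\ge t$, so $x$ supports $S$ in $D$. Symmetrically, $x'$ supports every other member of $U$ in $D'$. By Claim~\ref{claim:doubling}, $|U|\le2s$.

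Fix the thresholds of the slabs outside $U$; these slabs receive the same decisions on $D$ and $D'$. Let $Z=(Z_S)_{S\in U}$ and $v=(b_{D'}(S)-b_D(S))_{S\in U}\in\{\pm1\}^U$. The output on $D$ when $Z=z$ equals the output on $D'$ when $Z=z+v$. If no entry of $z$ equals $t$ or $3t$, then
\[
\Prob[Z=z]\le e^{\eps|U|/(2s)}\,\Prob[Z=z+v]\le e^{\eps}\,\Prob[Z=z+v].
\]
The remaining $z$ have total probability at most $2|U|e^{-\eps t/(2s)}\le\delta$, by the choice of $t$. Summing over the $z$ whose output lies in a given event, and averaging over the fixed thresholds, gives $(\eps,\delta)$-DP.

\paragraph{Bound on $|\cS|$.}
A slab of balance at least $t$ is supported by at least $t$ of the $Rt$ data points, and each point supports at most $s$ slabs. So there are at most $Rs$ such slabs.

\paragraph{Accuracy.}
Let $H$ be a half of the central slab, in direction $j$, of a significant component $f$. The interval defining $H$ has length more than $\sigma_j/4$ and lies within $\sigma_j$ of $\mu_j$. There the $j$th marginal of $f$ has density at least $1/(\sigma_j\sqrt{2\pi e})>1/(5\sigma_j)$. Thus $f(H)\ge1/20$, and $D(H)$ is binomial with mean at least $Rt/(20r)=6t$. By Chernoff's bound (Proposition~\ref{prop:tails}),
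\[
\Prob[D(H)<3t]\le e^{-3t/4}\le\frac{\beta}{4kd}.
\]
There are at most $2kd$ such halves. So with probability at least $1-\beta/2$, all the required slabs have balance at least $3t$ and are returned whatever the thresholds are.
\end{proof}

\section{Learning Mixtures of Axis-Aligned Gaussians}\label{sec:main}

We can now state and prove the precise form of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
For all $k,d\ge1$ and $\alpha,\beta,\eps,\delta\in(0,1)$, the class $\kmix(\cG^d)$ has an $(\eps,\delta)$-DP PAC learner, with output in $\kmix(\cG^d)$, whose sample complexity is
\[
O\left(\frac{kd\log(2kd/\alpha)+\log(1/\beta)}{\alpha^2}+\frac{kd\log(2k/\alpha)\log(2kd/\alpha\beta\delta)}{\alpha\eps}\right).
\]
\end{theorem}

\begin{proof}
Let $D_1$ be the first $Rt$ samples and $D_2$ the next $m$, with $m$ chosen below. (Further samples are ignored, and if there are too few we return the standard Gaussian.) Compute $\cS=\texttt{Balanced-Slabs}(D_1)$, and use Lemma~\ref{lem:select} on $D_2$ to select $\widehat g\in\cK(\cS)$.

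\paragraph{Privacy.}
If the replaced point is in $D_1$, then $\widehat g$ is a post-processing of $\cS$, which is $(\eps,\delta)$-DP by Lemma~\ref{lem:slabs}. If it is in $D_2$, then the law of $\cS$ is unchanged, and the selection is $(\eps,0)$-DP for each value of $\cS$.

\paragraph{Accuracy and sample complexity.}
Since $|\cS|\le Rs$, Lemma~\ref{lem:grid} gives $\log|\cK(\cS)|=O(kd\log(2kd/\alpha))$ for every possible $\cS$. So Lemma~\ref{lem:select} applies with
\[
m=O\left(\left(\frac1{\alpha^2}+\frac1{\alpha\eps}\right)\left(kd\log\frac{2kd}{\alpha}+\log\frac1\beta\right)\right).
\]
Let the samples come from $g\in\kmix(\cG^d)$. By Lemmas~\ref{lem:slabs} and~\ref{lem:grid}, $\TV(g,\cK(\cS))\le\alpha/6$ with probability at least $1-\beta/2$. As $D_2$ is independent of $\cS$, Lemma~\ref{lem:select} gives $\TV(g,\widehat g)\le\alpha$ with overall probability at least $1-\beta$. Adding
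\[
Rt=O\left(\frac{kd\log(2k/\alpha)\log(2kd/\alpha\beta\delta)}{\alpha\eps}\right)
\]
to $m$ gives the stated bound.
\end{proof}

Since $\log(2k/\alpha)\le2k/\alpha$, this bound is in particular $O(k^2d\log(2kd/\alpha\beta\delta)/\alpha^2\eps)$, which proves~\cite[Theorem~5.1]{AAL21}.

\appendix
\section{Useful Facts}

\begin{proposition}[{Chernoff and Hoeffding bounds; see \cite[Chapter~4]{MU17}}]\label{prop:tails}
If $X$ is binomial with $n$ trials, then $\Prob[X\le\E X/2]\le e^{-\E X/8}$, and $\Prob[|X-\E X|\ge\eta n]\le2e^{-2n\eta^2}$ for every $\eta>0$.
\end{proposition}

The next estimate is standard; compare~\cite{ABH20}.

\begin{proposition}\label{prop:tv}
If $f=\prod_{j=1}^d\cN(\mu_j,\sigma_j^2)$ and $\widehat f=\prod_{j=1}^d\cN(\widehat\mu_j,\widehat\sigma_j^2)$, then
\[
\TV(f,\widehat f)\le\sum_{j=1}^d\frac{|\mu_j-\widehat\mu_j|+|\sigma_j-\widehat\sigma_j|}{\min\{\sigma_j,\widehat\sigma_j\}}.
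\]
\end{proposition}

\begin{proof}
Let $Y\sim\cN(0,1)$. Differentiating the density gives $\|\partial f/\partial\mu_j\|_1=\E|Y|/\sigma_j\le1/\sigma_j$ and $\|\partial f/\partial\sigma_j\|_1=\E|Y^2-1|/\sigma_j\le2/\sigma_j$. Integrate along the segment joining the two parameter vectors, and divide by $2$.
\end{proof}

\end{document}
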